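# Minimax Limits of Stochastic Gradients under Nuisances and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient methods with Neyman orthogonal updates have a squared error that scales as the fourth power of the nuisance error. With independent data and smooth nuisances, higher-order estimators do better. We show that this advantage disappears when covariates may depend on past responses, while the stochastic gradient guarantee persists. For the partially linear model, we determine the minimax risk as a function of the smoothness of both nuisances, the accuracy of their initial estimates, and the number of rounds of feedback. For $s$-smooth nuisances of $p$ covariates, unrestricted feedback makes the fourth power optimal among all estimators and moves the threshold for the parametric rate from $s=p/4$ to $s=p/2$. Moreover, if every covariate has a conditional density within a factor of two of uniform, a third minimax rate appears, with threshold $s=p/\sqrt8$.

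## 1 Introduction

Many problems in causal inference ask for the coefficient $\theta_\star$ in the model

$$
\mathbb E[Y\mid X,W]=\theta_\star X+g_0(W),\qquad \mathbb E[X\mid W]=\gamma_0(W),\tag{1}
$$

where $g_0$ and $\gamma_0$ are unknown nuisances. Yu, Mehta, Luedtke and Harchaoui (2025) analyze stochastic gradient descent (SGD) for such problems. Given estimates $\hat g$ and $\hat\gamma$, their orthogonalized algorithm (OSGD) takes the steps

$$
\theta^{(t)}=\theta^{(t-1)}+\eta\,\big(X_t-\hat\gamma(W_t)\big)\big(Y_t-\hat g(W_t)-\theta^{(t-1)}X_t\big).\tag{2}
$$

If the two estimates have errors $r$ and $\delta$, their Theorem 3 and Example 4 bound the nuisance contribution to the mean squared error by $O(r^2\delta^2)$. For equal errors this is the fourth power that appears throughout their paper.

On independent data the bound leaves room for improvement. Suppose both nuisances are $s$-smooth functions of $p$ variables. Rate-optimal nuisance estimates make the fourth power negligible when $s>p/2$. Higher-order estimators reach the parametric rate as soon as $s>p/4$ (Robins et al., 2008; Newey and Robins, 2018).

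The two approaches use independence differently. The guarantee for (2) needs only that each response be drawn afresh given its covariate. It therefore survives *feedback*, where $W_t$ depends on earlier responses, as in autoregressions and adaptively recruited studies. Higher-order estimators compare different observations, and feedback can bias those comparisons. We ask how far the guarantee can be improved by any estimator that also tolerates feedback.

**Contributions.** We find the minimax risk for every number of rounds of feedback, all smoothness levels, and all $r,\delta$. The result is sharp up to constants, except for a logarithmic gap on one boundary. With unrestricted feedback, equal smoothness and $r=\delta$, the risk is of order

$$
n^{-1}+\min\{r^4,\ n^{-4s/(2s+p)}\}.
$$

With unequal smoothness the product bound can be improved, and a one-pass interleaved algorithm is optimal. We also determine the minimax exponent under bounded feedback. Its lower bound needs only a vanishing perturbation of the uniform design.

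Sec. 2 describes the setting, Sec. 3 states the results, and Sec. 4 discusses related work. All proofs are in the Appendix.

## 2 Orthogonal Statistical Learning under Feedback

We observe $Z_t=(W_t,X_t,Y_t)$ for $t=1,\dots,n$, with $W_t\in[0,1]^p$ and $n\ge2$. A *design* specifies the law of each covariate $W_t$ given $Z_1,\dots,Z_{t-1}$. Given $\mathcal F_{t-1}=\sigma(Z_1,\dots,Z_{t-1},W_t)$, the response $(X_t,Y_t)$ is drawn from a fixed kernel $P(\cdot\mid W_t)$ satisfying (1). A quantity indexed by $t$ is *predictable* if it is $\mathcal F_{t-1}$-measurable.

**Definition 1 (Rounds of Feedback).** For $1\le B\le n$, fix a partition of time into $B$ consecutive rounds of lengths $\lfloor n/B\rfloor$ or $\lceil n/B\rceil$. A *$B$-round design* does not use responses from the current round.

The case $B=1$ contains all fixed and i.i.d. designs. The case $B=n$ contains every design.

**Definition 2 (Bounded Feedback).** A design has *bounded feedback* if each $W_t$, given the past, has a density on $[0,1]^p$ with values in $[1/2,2]$.

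| Design | Minimax squared error | Threshold for $\sigma$ |
|---|---|---|
| No feedback | $n^{-1}+n^{-4\sigma}$ | $1/4$ |
| Bounded feedback | $n^{-1}+n^{-4\sigma(1+2\sigma)/(1+4\sigma)}$ | $1/\sqrt8$ |
| Unrestricted feedback | $n^{-1}+n^{-4\sigma/(1+2\sigma)}$ | $1/2$ |

*Table 1: Rates up to $n^{o(1)}$ factors for two $s$-smooth nuisances, with $\sigma=s/p$ and no initial estimates. The first row is the classical fixed-design rate.*

## 3 Stochastic Gradient Optimization and Its Limits

**Notation and Assumptions.** Let $\|f\|_{C^s}$ be the usual Hölder norm. It is the largest of the suprema of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the top-order derivatives. The estimator receives deterministic *pilots* $\hat g,\hat\gamma$, with errors $\Delta_g=g_0-\hat g$ and $\Delta_\gamma=\gamma_0-\hat\gamma$.

**Assumption 3.** For known $\alpha,\beta>0$, $\lambda\in(0,1/2]$ and $r,\delta\in(0,1]$:

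- (a) *Boundedness and overlap:* $|X|,|Y|,|\theta_\star|\le1$, and $\operatorname{Var}(X\mid W=w)\ge\lambda$ for all $w$.
- (b) *Accuracy:* $\|\Delta_\gamma\|_\infty\le\delta$ and $\|\Delta_g\|_\infty\le r$.
- (c) *Smoothness:* $\|\Delta_\gamma\|_{C^\alpha}\le1$ and $\|\Delta_g\|_{C^\beta}\le1$.

Zero pilots and $r=\delta=1$ give the standard Hölder model. Write $s_+=\max(\alpha,\beta)$ and $s_-=\min(\alpha,\beta)$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $p,\alpha,\beta,\lambda$ unless indicated otherwise.

**Orthogonalized Stochastic Gradient Algorithm.** We first record that the guarantee of Yu et al. persists under feedback.

**Proposition 1.** *Suppose that Asm. 3(a) and (b) hold with $\delta\le\lambda/2$, and that $\eta$ is below a constant depending on $\lambda$. Under every design, the iterates of (2) satisfy*

$$
\mathbb E(\theta^{(n)}-\theta_\star)^2\le(1-\lambda\eta/2)^n(\theta^{(0)}-\theta_\star)^2+C(r^2\delta^2+\eta).
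$$

**Minimax Risk.** Let $\mathcal R_n(B)=\inf_{\hat\theta}\sup\mathbb E(\hat\theta-\theta_\star)^2$. The supremum is over $B$-round designs and over kernels and pilots satisfying Asm. 3. For real $k\ge1$, put

$$
a_k=\min(\delta,k^{-\alpha/p}),\qquad b_k=\min(r,k^{-\beta/p}).
$$

These are the heights that the two nuisance errors can have while oscillating on $k$ cells. Define

$$
k_\star=\min\{k\ge1:\max(a_k,b_k)^2\le k/n\},\qquad k_B=\max(k_\star,\ n/B).
$$

**Theorem 2.** *If $s_+\ne p/2$, then uniformly in $n,B,r,\delta$,*

$$
\mathcal R_n(B)\asymp n^{-1}+(a_{k_B}b_{k_B})^2 .
$$

*If $s_+=p/2$, then $n^{-1}\lesssim\mathcal R_n(B)\lesssim n^{-1}\log^2n$. The lower bounds hold already for zero pilots, binary $X$ and $Y$, and a single deterministic design rule known to the estimator.*

Evaluating $k_B$ gives three consequences.

**Corollary 3.** *Suppose that $s_+\neq p/2$.*

1. *Optimality of the fourth power: if $\alpha=\beta=s$ and $r=\delta$, then $\mathcal R_n(n)\asymp n^{-1}+\min\{r^4,n^{-4s/(2s+p)}\}$.*
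2. *Unequal smoothness: if $r=\delta=1$, then $\mathcal R_n(n)\asymp n^{-1}+n^{-2(\alpha+\beta)/(2s_-+p)}$. This is of order $1/n$ exactly when $s_+>p/2$.*
3. *Affordable feedback: if $r=\delta=1$ and $s_+<p/2$, then $\mathcal R_n(B)\asymp1/n$ exactly when $B\lesssim n^{1-p/(2\alpha+2\beta)}$.*

By the first statement, once the pilots are as accurate as the regression rate $n^{-s/(2s+p)}$, no estimator improves the nuisance term of Prop. 1. In the second statement, when $\alpha\ne\beta$, the nuisance term is polynomially smaller than the product of the two squared regression rates.

The lower bound comes from a design that hides a random nuisance perturbation. It samples only where the posterior mean of the perturbation is zero and its posterior second moment has a prescribed value. The responses then have *exactly* the law of independent coin flips, although $\theta_\star\neq0$. A cell carrying a perturbation of height $a$ can be sampled in this way about $a^{-2}$ times.

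**Interleaving Target and Nuisance Estimation.** The optimal estimator under unrestricted feedback makes one pass. Given a feature map $\Phi$ and a real sequence $U=(U_t)$, run least-squares SGD from $\mathbf v_0=0$ and record its residuals:

$$
e_t(U)=U_t-\langle\mathbf v_{t-1},\Phi(W_t)\rangle,\qquad \mathbf v_t=\mathbf v_{t-1}+e_t(U)\Phi(W_t).\tag{3}
$$

Put $X_t^\circ=X_t-\hat\gamma(W_t)$ and $Y_t^\circ=Y_t-\hat g(W_t)$. We use one of

$$
\hat\theta_\gamma=\frac{\sum_te_t(X^\circ)Y_t^\circ}{\sum_te_t(X^\circ)X_t},\qquad
\hat\theta_g=\frac{\sum_tX_t^\circ e_t(Y^\circ)}{\sum_tX_t^\circ e_t(X)},\tag{4}
$$

clipped to $[-1,1]$. The first is the update (2), with $\hat\gamma$ refined by (3) and learning rate equal to the inverse of the running denominator. The features are piecewise polynomials at several resolutions, with learning rates absorbed into their scaling (Appx. B).

**Bounded Feedback.** The design behind Thm. 2 places covariates at exact locations. Much weaker feedback also changes the rate. Let $\mathcal R_n^{\rm bf}$ be the minimax risk in the standard Hölder model with $\alpha=\beta=s$, over unknown designs with bounded feedback.

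**Theorem 4.** *Let $\sigma=s/p<1/2$ and*

$$
\kappa=\min\Big\{1,\ \frac{4\sigma(1+2\sigma)}{1+4\sigma}\Big\}.
$$

*For every $\epsilon>0$ there is $c_\epsilon>0$ such that*

$$
c_\epsilon\,n^{-\kappa-\epsilon}\le\mathcal R_n^{\rm bf}\le C\,n^{-\kappa}(\log n)^{p+2}.
$$

*The lower bound uses only conditional densities that converge uniformly to $1$. The exponent $\kappa$ equals $1$ exactly when $s\ge p/\sqrt8$.*

The exponent comes from two scales. A perturbation of height $k^{-\sigma}$ on $k$ cells moves the predictive mean of the next response by about $k^{-2\sigma}\sqrt{n/k}$. A design can imitate a shift of nearly $n^{-\sigma}$ by favoring the crests or troughs of a ripple too fine to be learned. Equating these quantities determines $k$.

## 4 Related Work

The product bound is central to double machine learning (Chernozhukov et al., 2018). The threshold $p/4$ for independent data appears in Robins et al. (2008, 2009). The case $B=1$ of Thm. 2 parallels fixed-design variance estimation (Wang et al., 2008).

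Balakrishnan et al. (2023) show that first-order estimators are optimal when only the accuracy of the pilots is known. Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) refine this theory for partially linear models with black-box learners. Those results concern independent data and withhold structure from the estimator. Our lower bounds hold when Hölder smoothness is known and may be used in any way.

For adaptive linear regression, Khamaru et al. (2021) and Lin, Ying et al. (2023) quantify the cost of adaptivity for a single coordinate. In their lower bound the regressor of interest may itself be chosen adaptively, whereas here it has fresh randomness of variance at least $\lambda$. Mikusheva and Sølvsten (2023) show that feedback biases least squares with many controls, and correct the bias for linear feedback of finite duration. Lin, Khamaru and Wainwright (2023) study partially linear models on adaptive streams, chiefly with known treatment probabilities. See also Li and Simchi-Levi (2026) and Leiner et al. (2026). To our knowledge, the rates under feedback in Thms. 2 and 4 are new.

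Several ingredients are borrowed. Random-sign priors follow Robins et al. (2009). Choosing a direction orthogonal to the current state is the adversary's move in vector balancing (Spencer, 1977). The analysis of (3) combines the regret argument of Cesa-Bianchi et al. (1996) with the telescoping identity emphasized by Angelopoulos et al. (2025). Multiscale learning rates appear in Gaillard and Gerchinovitz (2015). Definition 2 is a two-sided version of the smoothed adversary of Haghtalab et al. (2021). The estimator in Thm. 4 adds sequential quadrature weights to the double cross-fitting of Newey and Robins (2018).

**Conclusion.** How far the fourth-power guarantee can be improved depends on the feedback in the stream. For equally smooth nuisances, it can be improved polynomially without feedback, by less under bounded feedback, and not at all under unrestricted feedback. Our upper bounds concern a scalar target and known smoothness. General losses and the remaining subpolynomial factors are open.

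# Appendix

## A Notation and Standard Facts

Put $V_t=X_t-\gamma_0(W_t)$ and $\varepsilon_t=Y_t-\theta_\star X_t-g_0(W_t)$. Both are bounded by $2$. The sequences $V_t$, $\varepsilon_t$ and $V_t\varepsilon_t$ are martingale differences, and

$$
X_t^\circ=\Delta_\gamma(W_t)+V_t,\qquad R_t:=Y_t^\circ-\theta_\star X_t=\Delta_g(W_t)+\varepsilon_t .
$$

Unadorned norms and inner products are Euclidean for vectors and those of $L_2([0,1]^p)$ for functions.

**Piecewise polynomials.** Let $\ell=\lceil s_+\rceil$. Let $\mathcal S_j$ consist of the functions that are polynomials of degree at most $\ell$ on each of the $2^{jp}$ dyadic cells. Write $\Pi_j$ for the orthogonal projection onto $\mathcal S_j$, and $\psi_j$ for the vector of a cellwise orthonormal basis. Taylor's theorem and the equivalence of norms on polynomials give, for $s\le s_+$,

$$
\|f-\Pi_jf\|_\infty\lesssim\min\{\|f\|_\infty,\ 2^{-js}\|f\|_{C^s}\},\qquad\|\psi_j(w)\|^2\le C_02^{jp}.\tag{5}
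$$

**Ratios.** Suppose a ratio estimator with denominator $D$ has error $N/D$. Clip it to $[-1,1]$, and output zero if $D=0$. Then

$$
\mathbb E(\hat\theta-\theta_\star)^2\le16\lambda^{-2}\,\mathbb EN^2+4\,\mathbb P(D<\lambda/4).\tag{6}
$$

**Two mixtures.** Let $\mathbb Q_0,\mathbb Q_1$ be mixtures of admissible data laws with zero pilots and with targets $0$ and $\theta_1$, respectively. Since $x^2+(x-\theta_1)^2\ge\theta_1^2/2$, the minimax risk is at least

$$
\tfrac14\theta_1^2\big(1-\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\big).\tag{7}
$$

Consider the kernels $(1+\theta xy)/4$ on $\{\pm1\}^2$ with $\theta=1/(2\sqrt n)$ and $\theta=0$. Under any one design, their data laws have Kullback–Leibler (KL) divergence at most $1/4$. Thus (7) gives a lower bound of order $1/n$ in all our settings.

**A binary model.** For a bounded function $h$, small $a,b>0$, and $\varrho\in\{1/2,1\}$, define a kernel on $\{\pm1\}^2$ by

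$$
\begin{aligned}
4P(x,y\mid w)&=\big(1+ah(w)x\big)\big(1+y\,(bh(w)-ab\varrho x)\big)\\
&=1+h(w)\big(ax+b(1-a^2\varrho)y\big)+ab\big(h(w)^2-\varrho\big)xy .
\end{aligned}\tag{8}
$$

It satisfies (1) and Asm. 3(a), with $\gamma_0=ah$, $g_0=bh$ and $\theta_\star=-ab\varrho$.

## B Convergence Proofs for Stochastic Gradient

### B.1 Overview

We show that the residuals in (3) are nearly uncorrelated with every function that the features approximate well, whatever the design. This gives the upper bound of Thm. 2 with $k_\star$ in place of $k_B$. Projecting within rounds then gives the bound with $n/B$.

### B.2 Technical Lemma

Define

$$
\mathcal E(f)=\min_{\mathbf v}\big\{\|\mathbf v\|^2/n+\|f-\langle\mathbf v,\Phi\rangle\|_\infty^2\big\}\le\|f\|_\infty^2 .
$$

**Lemma 5.** *Suppose that $\sup_w\|\Phi(w)\|^2\le\bar\eta\le1/2$. Let $U_t=f(W_t)+\xi_t$ and $T_t=h(W_t)+\zeta_t$, where $|f|,|h|\le1$ and $\xi_t,\zeta_t$ are martingale differences bounded by $2$. Run (3) on $U$, and put $d_t=e_t(U)-\xi_t$. Then*

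$$
\mathbb E\|\mathbf v_n\|^2+\sum_t\mathbb Ed_t^2\le4n\mathcal E(f)+8n\bar\eta,\tag{9}
$$

$$
\mathbb E\Big(\frac1n\sum_t\big(T_te_t(U)-\zeta_t\xi_t\big)\Big)^2\lesssim\frac1n+\mathcal E(h)\big(\mathcal E(f)+\bar\eta\big).\tag{10}
$$

*Proof.* Let $\mathbf v$ attain $\mathcal E(f)$, and put $\rho_t=f(W_t)-\langle\mathbf v,\Phi(W_t)\rangle$. Both $d_t$ and $\rho_t$ are predictable, and $\langle\mathbf v_{t-1}-\mathbf v,\Phi(W_t)\rangle=\rho_t-d_t$. Hence

$$
\begin{aligned}
\mathbb E\big[\|\mathbf v_t-\mathbf v\|^2\mid\mathcal F_{t-1}\big]-\|\mathbf v_{t-1}-\mathbf v\|^2
&\le2d_t(\rho_t-d_t)+\bar\eta(d_t^2+4)\\
&\le-\tfrac12d_t^2+\rho_t^2+4\bar\eta .
\end{aligned}
$$

Summing, and using $\|\mathbf v_n\|^2\le2\|\mathbf v_n-\mathbf v\|^2+2n\mathcal E(f)$, gives (9).

Let $\mathbf v'$ attain $\mathcal E(h)$, and put $\rho'_t=h(W_t)-\langle\mathbf v',\Phi(W_t)\rangle$. Since $\sum_te_t(U)\Phi(W_t)=\mathbf v_n$,

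$$
\sum_t\big(T_te_t(U)-\zeta_t\xi_t\big)=\Big(\langle\mathbf v',\mathbf v_n\rangle+\sum_t\rho'_td_t\Big)+\sum_t(\zeta_td_t+\rho'_t\xi_t).
$$

By Cauchy–Schwarz, the square of the first term is at most $n\mathcal E(h)(\|\mathbf v_n\|^2+\sum_td_t^2)$. The second term is a martingale, with second moment $O(n)$ by (9). Applying (9) to the first term gives (10). ∎

### B.3 Proof of Proposition 1

Put $z_t=\theta^{(t)}-\theta_\star$, so that $z_t=z_{t-1}+\eta X_t^\circ(R_t-z_{t-1}X_t)$. We have $|\mathbb E[X_t^\circ R_t\mid\mathcal F_{t-1}]|\le r\delta$ and $\mathbb E[X_t^\circ X_t\mid\mathcal F_{t-1}]\ge\lambda-\delta\ge\lambda/2$. Therefore

$$
\mathbb E[z_t^2\mid\mathcal F_{t-1}]\le(1-\lambda\eta+C\eta^2)z_{t-1}^2+2\eta r\delta|z_{t-1}|+C\eta^2 .
$$

Use $2r\delta|z|\le\lambda z^2/4+4r^2\delta^2/\lambda$, require $C\eta\le\lambda/4$, and iterate. ∎

### B.4 Proof of the Upper Bound in Theorem 2

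*Step 1: features.* Fix a level $J$ and learning rates $\eta_0,\dots,\eta_J$ with sum at most $1/4$. Let $\Phi$ stack the vectors $\sqrt{\eta_j/(C_02^{jp})}\,\psi_j$ and one extra coordinate, $n^{-1/4}\hat\gamma/4$. Since $|\hat\gamma|\le2$, we may take $\bar\eta=\sum_j\eta_j+n^{-1/2}/4$.

Let $f$ be either nuisance error, and let $c_j$ be the corresponding value $a_{2^{jp}}$ or $b_{2^{jp}}$. Write $\Pi_Jf=\sum_{j\le J}(\Pi_j-\Pi_{j-1})f$, with $\Pi_{-1}=0$. The $j$th term lies in $\mathcal S_j$ and has norm $O(c_j)$ by (5). Thus

$$
\mathcal E(f)\lesssim c_J^2+\sum_{j\le J}\frac{2^{jp}c_j^2}{n\eta_j}.\tag{11}
$$

*Step 2: the denominators.* Each denominator in (4) has the form $nD=\sum_t(U_t\pm\hat\gamma(W_t))e_t(U)$, with $U=X^\circ$ or $U=X$. Expanding $\|\mathbf v_t\|^2$ in (3) gives

$$
\sum_tU_te_t(U)=\sum_t\big(1-\tfrac12\|\Phi(W_t)\|^2\big)e_t(U)^2+\tfrac12\|\mathbf v_n\|^2 .
$$

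The extra coordinate gives

$$
\Big|\sum_t\hat\gamma(W_t)e_t(U)\Big|\le4n^{1/4}\|\mathbf v_n\|\le\tfrac12\|\mathbf v_n\|^2+8\sqrt n .
$$

Since $e_t(U)=d_t+V_t$, it follows that

$$
D\ge\frac3{4n}\sum_t(V_t^2+2d_tV_t)-\frac8{\sqrt n}.
$$

The sum is at least $\lambda n$ plus a martingale whose variance is $O(n)$, by (9). Chebyshev's inequality gives $\mathbb P(D<\lambda/4)\lesssim1/n$.

*Step 3: the numerators.* The residuals are linear in $U$. The error numerators are therefore $nN=\sum_tR_te_t(X^\circ)$ and $nN=\sum_tX_t^\circ e_t(R)$, respectively. In both cases $\sum_t\zeta_t\xi_t=\sum_tV_t\varepsilon_t$ has second moment $O(n)$. By (6) and (10),

$$
\mathbb E(\hat\theta-\theta_\star)^2\lesssim n^{-1}+\mathcal E(h)\big(\mathcal E(f)+\bar\eta\big).\tag{12}
$$

Here $(h,f)=(\Delta_g,\Delta_\gamma)$ for $\hat\theta_\gamma$, and the roles are reversed for $\hat\theta_g$.

*Step 4: tuning.* Put $\nu=|s_+-p/2|$, and let $c$ be a small constant.

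Suppose $s_+<p/2$. Let $J\geq 0$ be minimal with $2^{Jp}\ge k_\star$, and take $\eta_j=c\,2^{Jp}n^{-1}2^{-\nu(J-j)}$. This is admissible because $k_\star\le n$. Since $2^{jp}c_j^2\le2^{-2\nu(J-j)}2^{Jp}c_J^2$, (11) gives $\mathcal E(f)\lesssim c_J^2$ for both errors. Let $m_-\le m_+$ be the ordered values of $a_{k_\star},b_{k_\star}$, and choose the estimator whose $h$ corresponds to $m_-$. Then (12) is of order at most

$$
n^{-1}+m_-^2\big(m_+^2+k_\star/n+n^{-1/2}\big)\lesssim n^{-1}+m_-^2m_+^2 .
$$

We used that $k_\star=1$ or $k_\star/n=m_+^2$, and that $m_-^2n^{-1/2}\le m_-^4+1/n$.

Suppose $s_+\ge p/2$. Let $h$ be the smoother error, and let $J$ be minimal with $2^{Jp}\ge n$. If $\nu>0$, take $\eta_j=c2^{-\nu j}$, so that $\mathcal E(h)\lesssim1/n$. If $\nu=0$, take $\eta_j=1/(4J+4)$, so that $\mathcal E(h)\lesssim n^{-1}\log^2n$. In both cases (12) gives the claim.

*Step 5: few rounds.* It remains to treat the case where $n/B$ exceeds both $k_\star$ and a large constant. Take the largest $J$ with $B(\dim\mathcal S_J+1)\le n/2$, so that $2^{Jp}\asymp n/B$.

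Identify functions with their vectors of values at $W_1,\dots,W_n$. Let $G$ be block diagonal over rounds, each block being the orthogonal projection that removes the span of $\mathcal S_J$ and $\hat\gamma$. Then $\operatorname{tr}G\ge n/2$. The estimator $X^\top GY^\circ/X^\top GX$ has error $N/D$, where

$$
nN=(\Delta_\gamma+V)^\top G(\Delta_g+\varepsilon),\qquad nD\ge V^\top GV+2\Delta_\gamma^\top GV .
$$

By (5), $|\Delta_\gamma^\top G\Delta_g|\le\|G\Delta_\gamma\|\|G\Delta_g\|\lesssim n\,a_{n/B}b_{n/B}$.

Condition on earlier rounds and on the covariates of the current round. The pairs $(V_t,\varepsilon_t)$ in this round are then independent, bounded and centered. Each remaining linear or quadratic term of the round has variance at most a constant times its length, because its block of $G$ is a projection. The conditional means of these terms vanish in $nN$. In the lower bound for $nD$ they sum to at least $\lambda\operatorname{tr}G\ge\lambda n/2$.

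Summing the martingale differences over rounds gives $\mathbb EN^2\lesssim n^{-1}+(a_{n/B}b_{n/B})^2$ and $\mathbb P(D<\lambda/4)\lesssim1/n$. Apply (6). ∎

## C Lower Bound for Rounds of Feedback

### C.1 Overview

By (8), a mixture over $h$ produces a uniform response at $w$ whenever $\mathbb Eh(w)=0$ and $\mathbb Eh(w)^2=\varrho$. We give each cell two hidden signs. A point satisfying both equations then exists until the signs have been partly learned.

### C.2 Technical Lemma

**Lemma 6.** *Suppose that $s_+\le p/2$. There is a map $\phi:\mathbb R^p\to\mathbb R^2$, supported in $[1/8,7/8]^p$ and with $C^{s_+}$ coordinates, that has the following property. For every law $\pi$ on $\{\pm1\}^2$ whose four masses are at least $1/8$, some $x$ satisfies*

$$
\mathbb E_{u\sim\pi}\langle u,\phi(x)\rangle=0,\qquad\mathbb E_{u\sim\pi}\langle u,\phi(x)\rangle^2=\tfrac12 .
$$

*Proof.* We first arrange that the range of $\phi$ contains the unit disc. For $p\ge2$, multiply $4(x_1-\frac12,x_2-\frac12)$ by a smooth cutoff equal to one on $[1/4,3/4]^p$. For $p=1$, use the fact that an interval maps onto a square by a $1/2$-Hölder curve (Stein and Shakarchi, 2005, Ch. 7). Take such a curve from $[1/4,3/4]$ onto $[-1,1]^2$, and extend it linearly to zero at $1/8$ and $7/8$.

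Given $\pi$, choose a unit vector $e$ orthogonal to its mean. Then

$$
\tau^2:=\mathbb E_\pi\langle u,e\rangle^2\ge\tfrac18\sum_{u}\langle u,e\rangle^2=\tfrac12 .
$$

Thus $e/(\sqrt2\tau)$ lies in the unit disc, and any preimage $x$ works. ∎

### C.3 Proof of the Lower Bound in Theorem 2

The term $1/n$ was obtained in Appx. A. If $s_+\ge p/2$, then $a_kb_k\le\sqrt{k/n}\,k^{-s_+/p}\le n^{-1/2}$ for $k\ge k_\star$, and nothing more is needed. Assume $s_+<p/2$.

*Step 1: the prior.* Let $m$ be the least integer with $k:=m^p\ge4k_B$. Then $k\asymp k_B$, every round has length at most $k/2$, and $n\max(a_k,b_k)^2\le k$. Divide the cube into $k$ equal cells with lower corners $w_j$. For independent uniform $u_j\in\{\pm1\}^2$, put

$$
h_u(w)=\sum_{j=1}^k\langle u_j,\phi(m(w-w_j))\rangle .
$$

The summands are supported in the interiors of distinct cells. Hence $\|h_u\|_\infty\lesssim1$ and $\|h_u\|_{C^s}\lesssim m^s$ for $s\in\{\alpha,\beta\}$.

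Let $P_u$ be the kernel (8) with $h=h_u$, $\varrho=1/2$, $a=ca_k$ and $b=cb_k$. For a small constant $c$, it satisfies Asm. 3 with zero pilots. Its target is $-ab/2$. Let $P_0$ be the uniform kernel, whose target is zero.

*Step 2: the design.* The design computes the posterior of $u$ under this prior from the signs of past responses. Each likelihood factor involves only one $u_j$, so the posterior is a product $\bigotimes_j\pi_j$. Call cell $j$ *live* if all four masses of $\pi_j$ are at least $1/8$.

If at least $k/2$ cells are live at the start of a round, the design puts that round's covariates in distinct live cells, taken in a fixed order. In cell $j$ it uses $w_j+x/m$, with $x$ given by Lem. 6 for $\pi_j$. Otherwise the design *fails* and puts all remaining covariates at the origin. There $h_u=0$, so the posterior stops changing. This is a deterministic $B$-round design that does not depend on the true $u$.

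*Step 3: equality of laws.* Under this design, let $\mathbb P_u$ be the data law for $P_u$, let $\mathbb Q_1$ be its average over $u$, and let $\mathbb Q_0$ be the data law for $P_0$.

Before failure, each selected point has posterior moments $\mathbb Eh_u=0$ and $\mathbb Eh_u^2=1/2$. The points of one round involve independent $u_j$. By (8), their responses are independent and uniform under $\mathbb Q_1$, given the earlier rounds. So every response sequence without failure has probability $4^{-n}$ under both laws, and

$$
\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\mathbb Q_1(\text{failure}).
$$

*Step 4: failure is unlikely.* The expected KL divergence of the final posterior from the prior is the mutual information between $u$ and the data. By the chain rule and (8), it is at most

$$
\max_u\mathrm{KL}(\mathbb P_u\|\mathbb Q_0)\le n\sup_{u,w}\chi^2\big(P_u(\cdot\mid w)\,\|\,P_0\big)\le Cn(a^2+b^2)\le2Cc^2k .
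$$

By Pinsker's inequality, a cell that is not live contributes at least $1/32$ to this divergence. On failure there are more than $k/2$ such cells. Hence $\mathbb Q_1(\text{failure})\le128Cc^2\le1/2$ for small $c$. Now (7) gives $\mathcal R_n(B)\gtrsim a^2b^2\asymp(a_{k_B}b_{k_B})^2$. ∎

## D Proofs for Bounded Feedback

### D.1 Overview

For the upper bound, predictable weights turn the stream into an accurate quadrature rule at resolution nearly $n$. For the lower bound, a model with target zero reproduces the predictive laws of an i.i.d. model with nonzero target. We may assume that $n$ is large, since the risk lies between $c/n$ and $1$.

### D.2 Technical Lemma

Put $S=\lceil\log_2n\rceil+1$ and $L=C_1S$, for a large integer $C_1$. Let $K=2^{Jp}$ be maximal with $K\le cn/(\log n)^{p+2}$. Divide each of the $K$ dyadic cells into $L^p$ equal subcells. Divide the stream into three blocks, each with $S$ stages of length $\lfloor n/(3S)\rfloor$.

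For small $c$, a given stage misses a given subcell with probability at most

$$
\exp\big(-\lfloor n/(3S)\rfloor/(2KL^p)\big)\le n^{-3}.
$$

If any subcell is missed in any stage, the estimator outputs zero. This costs $O(n^{-2})$ in risk. For the analysis, append to each stage a fictitious observation at the center of every subcell, with its response drawn from $P$. The weights below use only first visits, so this changes nothing when no subcell is missed. We may therefore assume, without conditioning, that every stage visits every subcell.

**Lemma 7.** *Each block has predictable weights $\omega_t\ge0$ with total at least $1/2$, and with total at most $1/K$ in each cell. Writing $[f,f']=\sum_t\omega_tf(W_t)f'(W_t)$, they satisfy*

$$
\big|[f,f']-\langle f,f'\rangle\big|\le\|f\|\|f'\|/n\qquad\text{for all }f,f'\in\mathcal S_J .
$$

*Proof.* Start with $\rho_0=1$. In stage $i$, give weight $\frac12\int_Q\rho_{i-1}$ to the first covariate $W_Q$ in each subcell $Q$, and weight zero to all others. Define $\rho_i$ as the cellwise polynomial of degree at most $2\ell$ such that, for all such polynomials $f$,

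$$
\int\rho_if=\int f-\sum_{t\text{ in stages}\le i}\omega_tf(W_t).
$$

Then

$$
\int\big(\rho_i-\tfrac12\rho_{i-1}\big)f=\frac12\sum_Q\int_Q\rho_{i-1}\,\big(f-f(W_Q)\big).
$$

A polynomial $f$ supported on one cell varies by $O(\|f\|_\infty/L)$ on each subcell, and satisfies $\|f\|_\infty^2\lesssim K\|f\|^2$. Taking $f$ to be the restriction of $\rho_i-\frac12\rho_{i-1}$ to a cell gives

$$
\|\rho_i-\tfrac12\rho_{i-1}\|_\infty\lesssim\|\rho_{i-1}\|_\infty/L .
$$

For large $C_1$, induction yields $\|2^i\rho_i-1\|_\infty\le i/(2S)$ for $i\le S$. The weights are thus nonnegative, and $0\le\rho_S\le1/n$. All claims follow from the definition of $\rho_S$. ∎

In particular, $\sum_t\omega_t^2\le1/K$. Suppose that $f,f'$ are $O(1)$ and lie within $O(K^{-\sigma})$ of $\mathcal S_J$, both in supremum norm. Split each into its approximation and remainder. Lem. 7, Cauchy–Schwarz and $1/n\le K^{-\sigma}$ give

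$$
\big|[f,f']-\langle f,f'\rangle\big|\lesssim K^{-\sigma}\big(\|f\|+\|f'\|+K^{-\sigma}\big).\tag{13}
$$

For the same $f$ and any $f'\in\mathcal S_J$, the same argument gives the bound $O(K^{-\sigma}\|f'\|)$.

### D.3 Proof of the Upper Bound in Theorem 4

Choose $k=2^{J'p}\le K$ with $k\asymp K^{(1+2\sigma)/(1+4\sigma)}$. Write $\Pi=\Pi_{J'}$ and $\psi=\psi_{J'}$. For sequences $T$ and $U$, define

$$
\hat T_i(w)=\sum_{t\in\text{block }i}\omega_tT_t\langle\psi(W_t),\psi(w)\rangle,
$$

$$
A(T,U)=\sum_{t\in\text{block }3}\omega_t\big(T_t-\hat T_2(W_t)\big)\big(U_t-\hat U_1(W_t)\big).
$$

The estimator is $A(X,Y)/A(X,X)$, clipped. Its error before clipping is $A(X,R)/A(X,X)$.

Let $T,U\in\{X,R\}$ have regression functions $h,f$, which lie in the unit ball of $C^s$. Put $\zeta_t=T_t-h(W_t)$. The functions $\hat T_i$ are uniformly bounded. Indeed, the projection kernel is $O(k)$ within a coarse cell and zero across cells, and each coarse cell has weight at most $1/k$. For $f'\in\mathcal S_{J'}$, the remark after (13) gives

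$$
\langle\hat T_i-\Pi h,f'\rangle=\sum_{t\in\text{block }i}\omega_t\zeta_tf'(W_t)+O(K^{-\sigma}\|f'\|).\tag{14}
$$

The martingale $\sum_t\omega_t\zeta_t\psi(W_t)$ has expected squared norm $O(k/K)$. Thus $F_2=h-\hat T_2$ and $F_1=f-\hat U_1$ satisfy

$$
\mathbb E\|F_1\|^2+\mathbb E\|F_2\|^2\lesssim k/K+k^{-2\sigma}.
$$

In block 3, $A(T,U)$ is the sum of $\sum_t\omega_t\operatorname{Cov}(T_t,U_t\mid\mathcal F_{t-1})$, a martingale of variance $O(1/K)$, and $[F_2,F_1]$. Use (13) to replace the last term by

$$
\langle F_2,F_1\rangle=\langle h-\Pi h,f-\Pi f\rangle-\langle\hat T_2-\Pi h,\Pi F_1\rangle .
$$

The first inner product is $O(k^{-2\sigma})$. The function $\Pi F_1$ is bounded and is known before block 2. By (14), the second inner product is a martingale of variance $O(1/K)$ plus $O(K^{-\sigma}\|F_1\|)$. Altogether,

$$
\mathbb E\Big(A(T,U)-\sum_{t\in\text{block }3}\omega_t\operatorname{Cov}(T_t,U_t\mid\mathcal F_{t-1})\Big)^2\lesssim K^{-1}+k^{-4\sigma}+kK^{-1-2\sigma}\lesssim K^{-\kappa}.
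$$

The covariance sum is zero for $(X,R)$ and at least $\lambda/2$ for $(X,X)$. Chebyshev's inequality and (6) bound the risk by $O(K^{-\kappa})$. ∎

### D.4 Proof of the Lower Bound in Theorem 4

Fix $0<\epsilon<2\sigma/(1+4\sigma)$. Choose integers $m$ and $M$, with $M\ge4$ even, such that

$$
k=m^p\asymp n^{\frac{1+2\sigma}{1+4\sigma}+\epsilon},\qquad M^p\asymp n^{1+\epsilon}.
$$

For a small constant $c$, put

$$
a=cm^{-s},\qquad a'=cM^{-s},\qquad\chi=a\sqrt{(n/k)\log n},\qquad\tau=a\chi/a'.
$$

Then $k\le n/\log n$ and $\chi\le\tau\asymp n^{-\epsilon(\sigma+1/2)}\sqrt{\log n}\to0$.

*Step 1: two priors.* Choose a smooth $\varphi$, vanishing outside $(-1,1)^p$, with $\sum_{j\in\mathbb Z^p}\varphi(x-j)^2=1$. It is obtained by normalizing a bump that is positive on $(-1,1)^p$. Put $\varphi_j(w)=\varphi(mw-j)$ and $h_u=\sum_ju_j\varphi_j$, with independent uniform signs indexed by $\{0,\dots,m\}^p$.

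Then $\|h_u\|_\infty\lesssim1$ and $\|h_u\|_{C^s}\lesssim m^s$. The value $h_u(w)$ has mean zero and variance one. It involves only the signs at the corners of the cell containing $w$.

The mixture $\mathbb Q_1$ has i.i.d. uniform covariates and the kernel $P_u$ given by (8) with $h=h_u$, $b=a$ and $\varrho=1$. Its target is $-a^2$.

For $\mathbb Q_0$, build two independent fields $H^X,H^Y$ in the same way on the finer grid $M$. Denote all their signs by $v$, and use the kernel

$$
4P'_v(x,y\mid w)=\big(1+a'H^X(w)x\big)\big(1+a'H^Y(w)y\big).
$$

Its target is zero. Both families lie in the standard Hölder model. Step 4 pairs each $v$ with its own design, which is allowed because the design is unknown.

*Step 2: regular histories.* Let $w^*$ be $w$ with its first coordinate shifted by $1/2$ modulo one. Up to a null set, this is a measure-preserving involution. Let $I(w)$ be the set of corners of the fine cell containing $w$. The sets $I(w)$ and $I(w^*)$ are disjoint; call their union $I^+(w)$. Link observations $i$ and $i'$ if $I^+(W_i)\cap I^+(W_{i'})\ne\emptyset$.

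For a history and a coarse node $j$, define

$$
N_j=\#\{i:\varphi_j(W_i)\ne0\},\qquad\Lambda_j=\sum_i\varphi_j(W_i)\big(aX_i+a(1-a^2)Y_i\big).
$$

Put $D_0=\lceil1/\epsilon\rceil+2$, and let $C_2$ be large. A history is *regular* if it and all its prefixes satisfy the following conditions.

- (a) $N_j\le C_2n/k$ and $|\Lambda_j|\le C_2\chi$ for every $j$.
- (b) Every connected component of the link graph has fewer than $D_0$ observations.

Under $\mathbb Q_1$, given $u$, the terms of $\Lambda_j$ are i.i.d., are $O(a)$, and have mean and variance $O(a^2/k)$. Also, $N_j$ is binomial with mean $O(n/k)$. Since $a^2n/k\le\chi^2$ and $n/k\ge\log n$, Bernstein's inequality and a union bound give (a) with probability tending to one.

If (b) fails, some $D_0$ observations are joined by a tree. This has probability at most $(nD_0)^{D_0}(CM^{-p})^{D_0-1}$, which tends to zero. So the full history is regular with $\mathbb Q_1$-probability tending to one.

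*Step 3: the predictive law of $\mathbb Q_1$.* Given a history, the next covariate is uniform. At $w$, the response has probabilities

$$
\tfrac14\big(1+\mu_X(w)x+\mu_Y(w)y+\mu_{XY}(w)xy\big).\tag{15}
$$

By (8), with $\mathbb E_u$ denoting the posterior expectation,

$$
\mu_X=a\sum_j\varphi_j\,\mathbb E_uu_j,\qquad\mu_Y=(1-a^2)\mu_X,\qquad\mu_{XY}=a^2\sum_{j\ne j'}\varphi_j\varphi_{j'}\,\mathbb E_uu_ju_{j'} .
$$

We also have $\log4P_u(x,y\mid w)=h_u(w)(ax+a(1-a^2)y)+O(a^2)$. At most $N_j+N_{j'}$ likelihood factors involve $(u_j,u_{j'})$. On a regular history, the posterior of this pair given all other signs is therefore proportional to

$$
\exp\big(\Lambda_ju_j+\Lambda_{j'}u_{j'}+O(\chi^2)\big).
$$

Hence $\mathbb E_uu_j=\tanh\Lambda_j+O(\chi^2)=O(\chi)$, and $\mathbb E_uu_ju_{j'}=\tanh\Lambda_j\tanh\Lambda_{j'}+O(\chi^2)=O(\chi^2)$. It follows that

$$
|\mu_X|+|\mu_Y|\lesssim\tau a',\qquad|\mu_{XY}|\lesssim\tau^2a'^2 .\tag{16}
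$$

*Step 4: designs that reproduce (15).* We define conditional densities $q_t(w\mid v)$ recursively in $t$, suppressing the history. After an irregular history, set $q_t=1$.

After a regular history, let $\pi$ be the posterior density of $v$ with respect to uniform signs. It is proportional to $\prod_{i<t}G_i(v)$, where

$$
G_i(v)=4q_i(W_i\mid v)P'_v(X_i,Y_i\mid W_i).
$$

Write $\pi_I$ for the marginal density of the signs at the nodes in $I$. Define

$$
\pi_w^\dagger(v)=1+\frac{\mu_X(w)}{a'}H^X(w)+\frac{\mu_Y(w)}{a'}H^Y(w)+\frac{\mu_{XY}(w)}{a'^2}H^X(w)H^Y(w).
$$

This function depends only on the signs in $I(w)$ and has uniform mean one. By (16), it equals $1+O(\tau)$. Set

$$
q_t(w\mid v)=1+\frac{\big(\pi_w^\dagger-\pi_{I(w)}\big)-\big(\pi_{w^*}^\dagger-\pi_{I(w^*)}\big)}{\pi_{I^+(w)}}.\tag{17}
$$

The fraction changes sign under $w\mapsto w^*$, so $\int q_t(w\mid v)\,dw=1$ for every $v$. Step 5 verifies positivity.

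Multiply (17) by $\pi_{I^+(w)}$ and average uniformly over the signs in $I(w^*)$. The result is $\pi_w^\dagger$. Under $\mathbb Q_0$, the predictive density of $(w,x,y)$ is therefore the uniform average over $v$ of $\pi_w^\dagger(v)P'_v(x,y\mid w)$. The four functions $1$, $H^X(w)$, $H^Y(w)$ and $H^X(w)H^Y(w)$ are orthonormal in $v$, so this average is exactly (15).

*Step 5: the designs are nearly uniform.* Given a regular history and a point $w$, let $d$ count the observations in components that touch $I^+(w)$. Each node is touched by at most one component, so $d\le2^{p+1}D_0$. We show by induction on $t$ that

$$
\sup_v|q_t(w\mid v)-1|\le A_d(\tau+a'),\tag{18}
$$

where $A_{-1}=0$ and $A_d=C(d+1)(A_{d-1}+1)$. Since $d$ is bounded, we may take $n$ so large that all these bounds are small.

By (17), $G_i$ depends only on the signs in $I^+(W_i)$. Factors from the other components involve disjoint signs, so they cancel in the three marginals appearing in (17).

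When one of the $d$ remaining observations arrived, the components it touched contained at most $d-1$ observations. By induction, its factor satisfies $|\log G_i|\lesssim(A_{d-1}+1)(\tau+a')$. Each of the three marginals therefore equals

$$
1+O\big(d(A_{d-1}+1)(\tau+a')\big).
$$

Together with $\pi_w^\dagger=1+O(\tau)$, this proves (18). Thus $q_t\to1$ uniformly, and every design constructed has bounded feedback.

*Step 6: conclusion.* The two mixtures have the same predictive law after every regular history. Their densities therefore agree on all regular histories of length $n$, and Step 2 gives $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\to0$. By (7), for large $n$,

$$
\mathcal R_n^{\rm bf}\gtrsim a^4\asymp n^{-\frac{4\sigma(1+2\sigma)}{1+4\sigma}-4\sigma\epsilon}.
$$

Since $\epsilon$ is arbitrarily small, this and the $1/n$ bound of Appx. A prove the theorem. ∎
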